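\documentclass[12pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{Definition}{Definition}
\newtheorem{Problem}{Problem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Theorem}{Theorem}
\newtheorem{Algorithm}{Algorithm}
\newtheorem{Example}{Example}
\newtheorem{Model}{Model}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\T}{\mathcal{T}}

\title{Near-Optimal Reactive Multicast in Almost Linear Time for Disjoint Cache Regions with Bounded Pathloss and Regular Shadowing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the delivery of a file with finite lifetime in a cell with $m$ wireless cache nodes, which obtain the file only from the downlink multicasts triggered by users. Lv, Huang and Wang formulated the minimization of the transmission cost as a Markov decision process with exponentially many states. They approximated its value function linearly and bounded the error for disjoint service regions. That error can grow linearly in $m$. We replace it by any prescribed $\epsilon$, provided that the pathloss range is bounded and the i.i.d.\ shadowing follows a fixed regular law, such as the log-normal law. Specifically, let $Z=(\ln m)/\epsilon$. For disjoint regions, a randomized algorithm evaluates the value function of a file segment to additive error $\epsilon$ in $mZ^{O(\ln Z)}$ operations. This is $m^{1+o(1)}$ for fixed $\epsilon$, for every cache state, lifetime and user distribution. At the same complexity per transmission, we obtain a policy whose expected cost is at most $1+\epsilon$ times the optimum. The algorithm tracks the busiest uncached nodes exactly and repeatedly resamples the others. When each location may be covered by up to $d$ nodes, the same accuracy is obtained in $(m/\epsilon)^{O(\ln(dZ))}$ operations.
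\end{abstract}

\section{Introduction}

A cache node without backhaul has to be filled over the cellular downlink. Whenever the base station (BS) serves a user, it may spend more than that user needs, so that further nodes decode the file and serve later requests. The best trade-off depends on which nodes still lack the file, so the dynamic program for $m$ nodes has $2^m$ cache states per file segment. We show that it can nevertheless be solved to any fixed accuracy in time $m^{1+o(1)}$ when the service regions are disjoint, the pathloss range is bounded and the shadowing law is regular.

\subsection{Related Works}

The problem is due to Lv, Huang and Wang \cite{LHW18}. They approximated the value function by a sum of single-node terms, showed that this sum is an upper bound, and gave a lower bound for disjoint service regions; see \eqref{eq:old} below. Their journal paper \cite{LHW19} assumes disjoint regions throughout. It also shows that averaging fixed-horizon value functions over the Poisson number of requests gives a lower bound on the true cost-to-go. Limited cache space was added in \cite{LWC20}, again with disjoint regions and an approximation that decouples the nodes. The error of decoupling in these works is determined by the instance. We know of no published method that reaches a prescribed accuracy for this problem in polynomial time.

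General methods for Markov decision processes (MDPs) do not supply one directly. Sparse sampling \cite{KMN02} is exponential in the planning depth. Here the depth is logarithmic in $m$ and each decision has up to $m+1$ options, which gives time $m^{O(\ln m)}$ at fixed accuracy. The multilevel method of \cite{BJKK23} is polynomial when the number of actions is bounded. The approximation scheme of \cite{FLX18} needs an internal state space of constant size. For stochastic depletion problems, which have similar dynamics and a reward objective, \cite{CF09} gives a factor-two guarantee under structural conditions on the value function.

We borrow several ideas. Our sampling analysis follows \cite{KMN02}, with random seeds shared between states as in \cite{NJ00}. Planning with distributions simplified to product form appears in \cite{MS99}. That a function of small total influence depends mainly on a few coordinates is the theme of \cite{F98}, and the union bound in Appendix~C is a sample-compression argument \cite{LW86}. The inequalities of Chernoff, Hoeffding and Efron--Stein can be found in \cite{BLM13}.

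\subsection{Our Contributions}

We consider the reactive multicast problem of \cite{LHW18}, that is, the problem without proactive placement. We add one hypothesis, Model~\ref{mod:reg}: the pathloss range is bounded and the shadowing law is fixed and regular. Log-normal shadowing of any variance qualifies. With $Z=(\ln m)/\epsilon$, the results are as follows.
\begin{itemize}
\item For disjoint regions, the value function of a segment is evaluated to additive error $\epsilon$ by a randomized algorithm with $mZ^{O(\ln Z)}$ operations (Theorem~\ref{thm:main}). This covers both a fixed number of requests and the true Poisson cost-to-go. In the same setting, the linear approximation can have error $\Omega(m)$.
\item For disjoint regions, a policy of the same complexity per transmission is within a factor $1+\epsilon$ of the optimum, and within an additive $\epsilon$ per segment. Scheduling with the linear approximation can lose a factor $e^{\Omega(\sqrt{\ln m})}$.
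\item For overlapping regions, where \cite{LHW18} gives no error bound, both guarantees hold with $(m/\epsilon)^{O(\ln(dZ))}$ operations if at most $d$ nodes cover any location (Theorem~\ref{thm:overlap}).
\end{itemize}
These are complexity results. The constants in the exponents depend on the pathloss range and the shadowing law and may be very large, so we make no claim of practical efficiency.

Section~\ref{sec:model} describes the system, and Section~\ref{sec:opt} studies the optimal value function. The approximation scheme is developed in Section~\ref{sec:app}. Section~\ref{sec:overlap} treats overlapping regions, and Section~\ref{sec:con} concludes.

\section{System Model}\label{sec:model}

\subsection{File Request Model}

The cell has one BS and $m\ge3$ cache nodes, indexed by $[m]=\{1,\dots,m\}$. Node $j$ serves a region $\mathcal C_j$, and $\mathcal C_0$ is the uncovered part of the cell. The regions are disjoint except in Section~\ref{sec:overlap}. Cache space is unlimited, so files can be treated separately. A file has $R_F$ bits, split into $N_S$ equal segments.

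\begin{Model}[Requests]
User locations are i.i.d.\ with an arbitrary distribution, and $\lambda_i$ is the probability of $\mathcal C_i$. We discard nodes without traffic and assume $\lambda_1\ge\dots\ge\lambda_m>0$. Requests are counted in a time interval $(0,\tau]$ under either of two clocks. Under the \emph{Poisson clock}, they form a Poisson process whose rate is scaled to one. Under the \emph{fixed clock}, $\tau$ is an integer and one request arrives at each integer time.
\end{Model}

\subsection{Reactive Transmission}

A request is a \emph{miss} for a segment if no node covering the user stores that segment. The BS transmits the segment exactly when there is a miss, and the user must be able to decode it. Every node that can decode the transmission stores the segment. Other requests are served by the nodes at no cost to the BS.

\subsection{Physical Layer Model}

Consider a link with pathloss gain $\rho$ and shadowing $\eta$. As in \cite{LHW18}, a segment sent with power $P$ over $N$ symbols is decoded if and only if
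\[
N\phi(P\rho\eta)\ge R_F/N_S,\qquad
\phi(z)=\E\log_2\Big(1+\frac{z\|\mathbf v\|^2}{N_T\sigma_z^2}\Big),
\]
where $\mathbf v$ is a standard complex Gaussian vector of dimension $N_T$ and $\sigma_z^2$ is the noise power. The transmission costs $(w_eP+w_t)N$, with $w_e,w_t>0$ and $P,N$ positive reals. Shadowing is i.i.d.\ over links, segments and transmissions. The BS observes all current large-scale gains before it transmits.

Let all pathloss gains in the cell lie in $[e^{-\Delta}\rho_{\max},\rho_{\max}]$. The \emph{level} of a link is
\[
\ln\frac{\rho_{\max}}{\rho\eta}=a+Y,\qquad a=\ln\frac{\rho_{\max}}{\rho}\in[0,\Delta],\quad Y=-\ln\eta .
\]
We write $X_j=a_j+Y_j$ for the level of node $j$ and $U$ for that of the user. A transmission is decoded exactly by the links whose level is at most some \emph{threshold} $x$. The least cost of threshold $x$ is
\[
c(x)=\min_{P>0}\frac{(w_eP+w_t)R_F}{N_S\,\phi(P\rho_{\max}e^{-x})} .
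\]
Costs are measured in units such that $c(0)=1$. Since multiplying the power by $e^y$ raises the threshold by $y$,
\begin{equation}\label{eq:c}
c(x)\le c(x+y)\le e^yc(x),\qquad y\ge0 .
\end{equation}

Let $F$ be the distribution function of $Y$, and let $h=-\ln(1-F)$. Node $j$ fails to decode threshold $x$ with probability $e^{-h(x-a_j)}$.

\begin{Model}[Bounded Pathloss and Regular Shadowing]\label{mod:reg}
The number $\Delta$ and the law of $Y$ are fixed. The law is \emph{regular}, meaning that for some $r>0$ and $C_0\ge1$:
\begin{itemize}
\item[(R1)] $\E e^{2|Y|}<\infty$;
\item[(R2)] $h$ is finite and extends holomorphically to $|\mathrm{Im}\,z|<r$, with $|h(z)|\le C_0(1+h(x))$ whenever $x$ is real and $|z-x|<r$;
\item[(R3)] $F(x-1)\ge F(x)^{C_0}/C_0$ for all $x$.
\end{itemize}
\end{Model}

\begin{Lemma}[Standard Shadowing Laws]\label{lem:laws}
Log-normal shadowing is regular, and so is gamma shadowing with shape parameter greater than $2$.
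\end{Lemma}
\begin{proof}See Appendix A.\end{proof}

Model~\ref{mod:reg} is assumed from now on. Unless stated otherwise, constants, including those in $O(\cdot)$, depend only on $\Delta$ and the law of $Y$. Regularity gives $0<F<1$ everywhere. Hence, with $Y'$ an independent copy of $Y$, the constants
\[
\delta=\Pr(Y+\Delta\le Y'),\qquad \underline c=\E\min(1,e^Y),\qquad \overline c=1+e^\Delta\E e^Y
\]
are positive and finite. For every user location we have $\Pr(X_j\le U)\ge\delta$, $\underline c\le\E c(U)\le\overline c$ and $\E c(U)^2=O(1)$. Cauchy's estimate applied to (R2), followed by integration, gives
\begin{equation}\label{eq:h}
h'\le \frac{C_0}{r}(1+h),\qquad 1+h(x+\Delta)\le C_1(1+h(x)),\quad C_1=e^{C_0\Delta/r}.
\end{equation}

\section{Optimal Control and Its Sensitivity}\label{sec:opt}

\subsection{Problem Formulation}

Costs and constraints separate over segments, and the shadowing of one segment carries no information about another. The optimal cost of a file is therefore the sum of the optimal costs of its segments.

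\begin{Problem}[Optimization on One Segment]
Let $A\subseteq[m]$ be the set of nodes lacking the segment, and let $\tau$ be the remaining horizon. At each miss, choose a threshold $x\ge U$ from the history and the current levels, so as to minimize the expected sum of the costs $c(x)$. Denote the minimum by $V(A,\tau)$.
\end{Problem}

As in \cite{LHW18}, we separate the cost of the fully cached state. It is explicit: $V(\emptyset,\tau)$ is $\lambda_0\tau$ times the mean of $c(U)$ in $\mathcal C_0$. The quantity to be computed is
\[
D(A,\tau)=V(A,\tau)-V(\emptyset,\tau).
\]

\subsection{Optimal Policy and Linear Approximation}

In state $A$ the miss rate is $\Lambda(A)=\lambda_0+\sum_{j\in A}\lambda_j$. The waiting time $\xi$ for the next miss has mean $1/\Lambda(A)$, and is exponential or geometric according to the clock. The region $I\in A\cup\{0\}$ of that miss is drawn in proportion to the $\lambda_i$. Threshold $x$ leads to the state $A[x]=\{j\in A:X_j>x\}$.

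The function $D$ is the optimal value for the nonnegative \emph{excess costs} $c(x)-\one\{I=0\}c(U)$. Its Bellman equation is
\begin{equation}\label{eq:bell}
D(A,\tau)=\E\Big[\one\{\xi\le\tau\}\min_{x\ge U}\big\{c(x)-\one\{I=0\}c(U)+D(A[x],\tau-\xi)\big\}\Big].
\end{equation}
The \emph{optimal policy} takes the smallest minimizer, which is $U$ or one of the $X_j$ with $j\in A$. The \emph{passive policy} always takes $x=U$. Put
\[
H_0=(2+\ln m)/\delta,\qquad B=\overline c\,(H_0+1),
\]
and let $A_t$ denote the state after $t$ transmissions.

\begin{Lemma}[Number of Relevant Transmissions]\label{lem:hor}
Under any policy, the probability that $t$ transmissions occur and a given node can decode none of them is at most $(1-\delta)^t$. Consequently,
\[
\sum_{t\ge0}\Pr(t\text{ transmissions occur and }A_t\ne\emptyset)\le H_0 .
\]
The passive policy has expected excess cost at most $\overline cH_0$, so $0\le D\le B-\overline c$.
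\end{Lemma}
\begin{proof}
Given the past, each transmission has $X_j\le U$ with probability at least $\delta$. The sum is thus at most $\sum_t\min\{1,m(1-\delta)^t\}\le H_0$. A passive transmission has mean excess cost at most $\overline c$, and has none once the state is empty.
\end{proof}

In this notation, the bounds of \cite[Lemma 6]{LHW18} for the fixed clock and $\tau\ge1$ read
\begin{equation}\label{eq:old}
\sum_{j\in A}D(\{j\},1)\le D(A,\tau)\le\sum_{j\in A}D(\{j\},\tau),
\end{equation}
and the right side is their linear approximation.

\begin{Example}[Error of the Linear Approximation]
Take $\lambda_j=1/m$ for $j\in[m]$, $A=[m]$ and $\tau=m$. The left side of \eqref{eq:old} is at most $\overline c$. Each region receives a request with probability at least $1/2$, even among $m-1$ requests, so the right side is at least $\underline cm/2$. The true value is $O(\ln m)$ by Lemma~\ref{lem:hor}. The error is therefore $\Omega(m)$.

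Now fix the physical layer and let $Y$ be centered Gaussian with standard deviation $s$. With probability tending to one, at least $m^{1/3}$ levels exceed $s\sqrt{\ln m}$ at the first request, while reaching all receivers costs $m^{o(1)}$. A scheduler that uses the linear approximation in \eqref{eq:bell} then takes $x>s\sqrt{\ln m}$. Since $\phi(z)=O(z)$, we have $c(x)=\Omega(e^x)$. This scheduler pays $e^{\Omega(\sqrt{\ln m})}$ times the optimum.
\end{Example}

\subsection{Sensitivity of the Value Function}

The next two lemmas hold for every $\tau$, which we omit from the notation. They do not require $D$ to be monotone in $A$. This matters because a miss is also an opportunity to transmit.

\begin{Definition}[Exposure]
Run the optimal policy from $A$. A node $j\in[m]$, whether or not it belongs to $A$, is \emph{unreached} as long as its level has exceeded the threshold of every transmission so far. It is \emph{exposed} if a request from $\mathcal C_j$ arrives within the horizon while it is unreached. Let $\alpha_j(A)$ be the probability of this event.
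\end{Definition}

\begin{Lemma}[Influence of One Node]\label{lem:inf}
There is a constant $\gamma>0$ such that, for all $A$ and $j$:
\begin{itemize}
\item[(a)] $D(A\triangle\{j\})\le D(A)+B\alpha_j(A)$, and $\sum_{i\in A}\alpha_i(A)\le H_0$;
\item[(b)] if $A$ contains $n\ge1$ nodes of index less than $j$, then $\alpha_j(A)\le9n^{-\gamma}$.
\end{itemize}
\end{Lemma}
\begin{proof}See Appendix B.\end{proof}

For $p\in[0,1]^m$, let $\E_p$ and $\mathrm{Var}_p$ refer to a random set that contains each $j$ independently with probability $p_j$. Write $\mathrm{logit}(q)=\ln(q/(1-q))$.

\begin{Lemma}[Random Cache States]\label{lem:rand}
There is a number $1\le\Gamma=O(\ln^4m)$ with the following properties.
\begin{itemize}
\item[(a)] Suppose that for each $j$, either $p_j=p'_j$, or both lie in $(0,1)$ and their logits differ by at most $s$. Then $|\E_pD-\E_{p'}D|\le\Gamma s$.
\item[(b)] Suppose that $p_1,\dots,p_J\in\{0,1\}$ and that at least $n\ge1$ of them equal $1$. Then $\mathrm{Var}_pD\le9B\Gamma n^{-\gamma}$.
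\end{itemize}
\end{Lemma}
\begin{proof}See Appendix C.\end{proof}

Part (b) says that the value of a random state is almost determined by its polylogarithmically many busiest nodes. The horizon can also be perturbed.

\begin{Lemma}[Influence of the Horizon]\label{lem:time}
For horizons $0<\tau\le\tau'\le(1+\kappa)\tau$, we have $|D(A,\tau')-D(A,\tau)|\le2B\sqrt{H_0\kappa}$.
\end{Lemma}
\begin{proof}See Appendix D.\end{proof}

\section{Low-Complexity Solution via a Reduced MDP}\label{sec:app}

We now evaluate $D(A_0,\tau_0)$ for a given state. Let $0<\epsilon\le1/2$ and $Z=(\ln m)/\epsilon$. Replacing $\epsilon$ by a constant multiple does not affect our complexity bounds. We may therefore assume that $Z$ exceeds any required constant, and it suffices to obtain error $O(\epsilon)$.

\subsection{Discretization}

The planning depth $H$, the error per step $\zeta$ and a tail probability $\kappa$ are
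\[
H=2\lceil Z^2\rceil,\qquad \zeta=\epsilon/H,\qquad \kappa=\zeta^2/(B^2H_0).
\]
Define $u_-<u_+<x_+$ by
\[
F(u_-)=\kappa,\qquad 1-F(u_+-\Delta)=\kappa,\qquad 1-F(x_+-\Delta)=\kappa/m .
\]
Then $\Pr(U\notin[u_-,u_+])\le2\kappa$ for every user location, and $\Pr(\max_jX_j>x_+)\le\kappa$.

There is a number $1\le M\le Z^{O(1)}$ such that, for all $x\in[u_-,x_+]$ and $a\in[0,\Delta]$,
\begin{equation}\label{eq:M}
x_+-u_-\le M,\quad c(u_++1)\le M,\quad \frac1M\le h(x-a)\le M,\quad h'(x-a)\le M .
\end{equation}
Indeed, (R1) and Markov's inequality give $-u_-,u_+\le O(\ln Z)$ and $x_+\le O(\ln(mZ))$. The upper bounds then follow from \eqref{eq:c}, \eqref{eq:h} and $h(x_+-\Delta)=\ln(m/\kappa)$. The lower bound follows from $h\ge F$ and $\lceil\Delta\rceil$ applications of (R3).

\begin{Lemma}[Threshold Grid]\label{lem:grid}
There is an equally spaced grid $\G$ from $u_-$ to $x_+$, with spacing at most $1$ and $|\G|\le Z^{O(1)}$, such that for all $A$, $\tau$ and $u\in[u_-,u_+]$,
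\[
\E\Big[\min_{x\in\G,\,x\ge u}\{c(x)+D(A[x],\tau)\}-\min_{x\ge u}\{c(x)+D(A[x],\tau)\}\Big]=O(\zeta).
\]
\end{Lemma}
\begin{proof}See Appendix E.\end{proof}

After fixed thresholds $x_1,\dots,x_t$, a node $j\in A_0$ still lacks the segment with probability $\exp(-\sum_sh(x_s-a_j))$. Although there are many threshold sequences, these sums can be approximated by a small family of functions. Put $\nu=\zeta/(3M\Gamma)$, so that $\nu\le1/(2M)$ and $\nu\le1/(2H)$.

\begin{Lemma}[Profiles]\label{lem:prof}
There are functions $\widehat h_x:[0,\Delta]\to[1/(2M),\infty)$, $x\in\G$, with $|\widehat h_x(a)-h(x-a)|\le\nu$, such that the set $\Theta$ of sums of at most $H$ of them has size $Z^{O(\ln Z)}$. Each member of $\Theta$, called a \emph{profile}, is specified by $O(\ln Z)$ integers.
\end{Lemma}
\begin{proof}
Split $[0,\Delta]$ into $O(1)$ intervals of length at most $r$. On an interval with midpoint $a^*$, expand $h(x-a)$ in powers of $(a-a^*)/r\in[-\frac12,\frac12]$. By (R2) and \eqref{eq:M}, each coefficient is at most $C_0(1+M)$ in absolute value. Truncation at degree $O(\ln Z)$ causes error at most $\nu/2$, and so does rounding the coefficients to multiples of $\nu/4$. This defines $\widehat h_x$. A profile has $O(\ln Z)$ coefficients, each with $O(HM/\nu)$ possible values.
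\end{proof}

Finally, after a wait $\xi\le\tau$ we replace the remaining time by a \emph{rounded horizon} $\tau'$. If $\tau-\xi<\kappa\tau$, then $\tau'=0$. Otherwise $\tau'$ is the largest number not exceeding $\tau-\xi$ of the form $(1+\kappa)^i$ for the Poisson clock, or $\lceil(1+\kappa)^i\rceil$ for the fixed clock, with $i\in\mathbb Z$. The nonzero horizons reached in $H$ steps lie in $[(\kappa/2)^H\tau_0,\tau_0]$. Hence all horizons belong to a set $\T$ of size $Z^{O(1)}$, however large $\tau_0$ is.

\subsection{Approximation of the Value Function}

Choose integers $5\le k\le Z^{O(1)}$ and $n\le Z^{O(1)}$ such that
\begin{gather}
9B\Gamma|\G||\T|(k/4)^{-\gamma}\le\zeta^2,\qquad 2H|\G|^He^{-k/16}\le\epsilon/B,\label{eq:k}\\
2H(n|\G|)^H\exp\big(-2n\zeta^2/(HM)^2\big)\le1/4.\label{eq:n}
\end{gather}
Let $L=\lceil\delta^{-1}\ln(4kHB/\epsilon)\rceil=O(\ln Z)$. We may assume $L<H/2$.

For a profile $\theta$, put $p_j(\theta)=\one\{j\in A_0\}e^{-\theta(a_j)}$. Let $J(\theta)$ be the least $J$ with $\sum_{j\le J}p_j(\theta)\ge k$, or $m$ if there is none. The following MDP remembers the nodes up to $J(\theta)$ and redraws all the others at each step.

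\begin{Definition}[Reduced MDP]\label{def:red}
A state $\sigma=(t,\tau,\theta,K)$ consists of a step number, a horizon, a profile and a \emph{head} $K\subseteq[J(\theta)]$ whose members carry ages. The initial state is $\sigma_0=(0,\tau_0,0,A_0\cap[J(0)])$, with all ages zero.

A transition is driven by a \emph{seed}, whose law does not depend on the state. It consists of levels $X_1,\dots,X_m$, one user level $U_i$ for each region, and $m+2$ uniform variables $v_1,\dots,v_{m+2}$ on $(0,1)$, all independent.
\begin{itemize}
\item Draw $A=K\cup\{j>J(\theta):v_j\le p_j(\theta)\}$. Generate $\xi$ and $I$ for this set from $v_{m+1}$ and $v_{m+2}$, and put $U=U_I$.
\item If $A=\emptyset$, $\xi>\tau$ or $U\notin[u_-,u_+]$, the process \emph{stops} at no further cost.
\item Otherwise the controller sees the seed, chooses $x\in\G$ with $x\ge U$, and pays $c(x)-\one\{I=0\}c(U)$. The next state is $\sigma'=(t+1,\tau',\theta',K')$, where $\tau'$ is the rounded horizon and
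\[
\theta'=\theta+\widehat h_x,\qquad K'=A[x]\cap[J(\theta')].
\]
Members of $K'\cap K$ age by one, and new members have age zero.
\end{itemize}
A state is \emph{terminal}, with value zero, in any of the following cases:
\begin{itemize}
\item[(T1)] $|K|>4k$, or both $J(\theta)<m$ and $|K|<k/4$;
\item[(T2)] some member of $K$ has age $L$;
\item[(T3)] $t=H$.
\end{itemize}
\end{Definition}

Note that $J(\theta')\ge J(\theta)$. The optimal value $\widehat D$ of this MDP satisfies $\widehat D=\mathcal B\widehat D$ at nonterminal states, where
\begin{equation}\label{eq:red}
(\mathcal Bf)(\sigma)=\E\Big[\one\{\text{no stop}\}\min_{x\in\G,\,x\ge U}\big\{c(x)-\one\{I=0\}c(U)+f(\sigma')\big\}\Big].
\end{equation}

\begin{Lemma}[Accuracy of the Reduced MDP]\label{lem:red}
$|\widehat D(\sigma_0)-D(A_0,\tau_0)|=O(\epsilon)$.
\end{Lemma}
\begin{proof}See Appendix F.\end{proof}

There are still too many possible heads to list. However, by (T2), a head depends only on the last $L$ seeds and thresholds and on the profile before them. If all states of a step share their seeds, the search tree therefore collapses to a small graph.

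\begin{Algorithm}[Value Evaluation]\label{alg:val}\mbox{}
\begin{itemize}
\item \textbf{Step 1}: For each $t=0,\dots,H-1$, draw $n$ independent seeds.
\item \textbf{Step 2}: Starting from $\sigma_0$, expand every nonterminal state of step $t$ with each seed of that step and each feasible $x\in\G$. Merge identical states before proceeding to step $t+1$.
\item \textbf{Step 3}: Evaluate the states backwards by \eqref{eq:red}, replacing the expectation by the average over the $n$ seeds. Return the value at $\sigma_0$.
\end{itemize}
For failure probability $\beta$, return the median of $O(\ln(1/\beta))$ independent runs.
\end{Algorithm}

\subsection{Multicast Policy}

\begin{Algorithm}[Online Scheduling]\label{alg:pol}
Suppose that a miss occurs in state $A$ and leaves horizon $\tau$. If $A=\emptyset$ or $U\notin[u_-,u_+]$, use threshold $U$. Otherwise, for each $x\in\G$ with $x\ge U$, estimate $D(A[x],\tau)$ by Algorithm~\ref{alg:val}, with accuracy $\zeta$ and failure probability $\zeta/(B|\G|)$. Clip the estimates to $[0,B]$, and use the threshold that minimizes $c(x)$ plus its estimate.
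\end{Algorithm}

\subsection{Bounds on Error and Complexity}

The numbers $\lambda_i$ and $a_j$ are given. Each of the following counts as one operation: real arithmetic, including rounding, exponentials and logarithms; an evaluation of $c$, $h$, a derivative of $h$ or $F^{-1}$; and a draw of a uniform variable or of a user level in a given region.

\begin{Theorem}[Approximation Scheme]\label{thm:main}
Assume Model~\ref{mod:reg} and disjoint service regions. Let $\epsilon,\beta\in(0,1/2]$ and $Z=(\ln m)/\epsilon$. The following hold for either clock, every user distribution, every cache state $A$ and every horizon $\tau$.
\begin{itemize}
\item[(a)] With probability at least $1-\beta$, Algorithm~\ref{alg:val} returns a number $\widetilde D$ such that
\[
V(\emptyset,\tau)+\widetilde D-\epsilon\ \le\ V(A,\tau)\ \le\ V(\emptyset,\tau)+\widetilde D+\epsilon .
\]
It uses $mZ^{O(\ln Z)}\ln(1/\beta)$ operations.
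\item[(b)] Algorithm~\ref{alg:pol} uses $mZ^{O(\ln Z)}$ operations per miss, and its expected cost $\overline g$ satisfies
\[
\overline g\le V(A,\tau)+\epsilon\min\{1,V(A,\tau)\}.
\]
\end{itemize}
\end{Theorem}
\begin{proof}See Appendix G.\end{proof}

Applying Algorithm~\ref{alg:pol} to each segment gives a $(1+\epsilon)$-optimal policy for the whole file. The bound $mZ^{O(\ln Z)}$ is $m^{1+o(1)}$ whenever $\ln(1/\epsilon)=o(\sqrt{\ln m})$. In almost linear time, the error can thus tend to zero faster than every power of $1/\ln m$.

\section{Overlapping Service Regions}\label{sec:overlap}

When regions overlap, the importance of a node depends on its neighbors, and the ordering used in Lemma~\ref{lem:inf}(b) is lost. The threshold grid remains available and gives a slower scheme. Here we also count as one operation a draw of the waiting time and location of the next miss in a given state.

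\begin{Theorem}[Approximation with Overlap]\label{thm:overlap}
Assume Model~\ref{mod:reg}, and let each location be covered by at most $d\ge1$ nodes. There are an estimator and a policy with the guarantees of Theorem~\ref{thm:main}, with $mZ^{O(\ln Z)}$ replaced by $(m/\epsilon)^{O(\ln(dZ))}$.
\end{Theorem}
\begin{proof}See Appendix H.\end{proof}

For fixed $d$ and $\epsilon$, this complexity is $m^{O(\ln\ln m)}$.

\section{Conclusion}\label{sec:con}

For reactive multicast with disjoint service regions, bounded pathloss and regular shadowing, the value function and a near-optimal policy can be computed to any fixed accuracy in time almost linear in the number of cache nodes. The reason is that only the busiest uncached nodes matter individually, and each of them remains uncached only briefly. We have not obtained polynomial time for overlapping regions or polynomial dependence on $1/\epsilon$. Proactive placement and unbounded pathloss ranges are also outside our results.

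\section*{Appendix A: Proof of Lemma \ref{lem:laws}}

For Gaussian $Y$, (R1) is clear, and (R3) follows from $\ln F(x-1)/\ln F(x)\to1$ as $x\to-\infty$. Condition (R2) is preserved by increasing affine maps, so let $Y$ be standard. Put $\mu=\E[Y\mid Y>x]$. Then $\max(x,0)\le\mu\le\max(x,0)+1$, and the conditional variance is $1-\mu(\mu-x)\le1$. Integrating the Gaussian density along a horizontal line gives
\[
1-F(x+iy)=e^{-h(x)+y^2/2-iy\mu}\,\psi,\qquad \psi=\E[e^{-iy(Y-\mu)}\mid Y>x].
\]
For $|y|<1$ we have $|\psi-1|\le y^2/2<1/2$. Thus $h(x+iy)=h(x)-y^2/2+iy\mu-\mathrm{Log}\,\psi$ is a continuous, and hence holomorphic, branch of $-\ln(1-F)$. Its modulus is at most $h(x)+\mu+2$. Since $1+h(x)$ is of order $1+\max(x,0)^2$, (R2) follows.

For gamma shadowing with shape $b>2$, we may take unit scale. Both $\E\eta^2$ and $\E\eta^{-2}$ are finite, which is (R1). Since $-\ln F(x)\sim e^{-x}$ as $x\to-\infty$, (R3) holds. The function $1-F(z)$ is the regularized lower incomplete gamma function at $e^{-z}$, and is entire in $z$. Uniformly in $|\mathrm{Im}\,z|\le1$, it tends to $1$ as $\mathrm{Re}\,z\to-\infty$, and is asymptotic to a positive multiple of $e^{-bz}$ as $\mathrm{Re}\,z\to+\infty$. It is positive on the real axis, so by compactness it has no zeros in a narrower closed strip. There $h(z)=b\max(\mathrm{Re}\,z,0)+O(1)$, which gives (R2).

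\section*{Appendix B: Proof of Lemma \ref{lem:inf}}

Here and in Appendix C, we draw all levels in advance, independently of the requests. The $t$-th transmission uses the node levels $X_{j,t}$, and it uses the user level $U_{i,t}$ if it is triggered from region $i$. Its threshold is denoted by $x_t$.

\subsubsection*{1) Proof of (a)}
Starting from $A\triangle\{j\}$, simulate the optimal run from $A$ and copy its thresholds until $j$ is exposed. Up to that request the two systems have the same misses, so the expected excess cost of this phase is at most $D(A)$. From that request on, use the passive policy. By Lemma~\ref{lem:hor}, this adds conditional expected excess cost at most $\overline c+\overline cH_0=B$.

Each exposed node of $A$ accounts for a different miss in a nonempty state. Hence $\sum_{i\in A}\alpha_i(A)\le H_0$.

\subsubsection*{2) Proof of (b)}
We may assume $n\ge2$. Fix $n$ nodes of $A$ with index less than $j$, and an integer $l\ge1$. Let $N$ be the number of these nodes $i$ with $X_{i,t}\ge X_{j,t}$ for all $t\le l$. Exposure after $l$ transmissions has probability at most $(1-\delta)^l$.

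Condition on all levels, and suppose that $j$ is unreached after $t<l$ transmissions. The $N$ nodes then still lack the segment, and each has at least as much traffic as $j$. For $j$ to be exposed before the next transmission is made, the first subsequent request from these $N+1$ regions must come from $\mathcal C_j$. Therefore
\[
\alpha_j(A)\le(1-\delta)^l+l\,\E\frac1{N+1}.
\]

Given the levels of $j$, the variable $N$ dominates a binomial variable with parameters $n$ and $q=\prod_{t\le l}e^{-h(X_{j,t})}$, because every $a_i\ge0$. The conditional mean of $1/(N+1)$ is thus at most $\min\{1,1/(nq)\}\le(nq)^{-b}$, where $b=1/(2C_1)$. The variable $h(Y)$ is exponential with mean one, so \eqref{eq:h} gives
\[
\E e^{bh(X_{j,t})}\le\E e^{(1+h(Y))/2}=2\sqrt e<4 .
\]
It follows that $\alpha_j(A)\le e^{-\delta l}+8^ln^{-b}$. Take $l=\lceil b\ln n/(2\ln8)\rceil$ and $\gamma=\delta b/(2\ln8)$. The bound is then at most $n^{-\gamma}+8n^{-b/2}\le9n^{-\gamma}$.

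\section*{Appendix C: Proof of Lemma \ref{lem:rand}}

Let $\nabla_jD(A)=D(A\cup\{j\})-D(A\setminus\{j\})$. We first show that, for every $p$,
\begin{equation}\label{eq:tot}
\sum_jp_j(1-p_j)\E_p|\nabla_jD|\le\Gamma=O(\ln^4m).
\end{equation}

\subsubsection*{1) Reduction to absent nodes}
By Lemma~\ref{lem:inf}(a),
\begin{equation}\label{eq:grad}
|\nabla_jD(A)|\le B\max\{\alpha_j(A\cup\{j\}),\alpha_j(A\setminus\{j\})\}.
\end{equation}
The left side of \eqref{eq:tot} is therefore at most
\[
B\,\E_p\sum_{j\in A}\alpha_j(A)+B\,\E_p\sum_{j\notin A}p_j\alpha_j(A).
\]
The first term is at most $BH_0$. For the second, run the optimal policy from the random set $A$. If $t$ transmissions occur, put
\[
S_t=\sum_{j=1}^mp_j\Big(\prod_{s\le t}e^{-h(x_s-a_j)}\Big)\min\Big\{1,\frac{\lambda_j}{\Lambda(A_t)}\Big\},
\]
where $\lambda_j/0=\infty$. Otherwise put $S_t=0$.

The run does not use the levels of a node $j\notin A$. Given the run, such a node is unreached after $t$ transmissions with the probability given by the product above. Its next request precedes the next miss with probability $\lambda_j/(\lambda_j+\Lambda(A_t))$. Hence the second term is at most $B\sum_{t\ge0}\E S_t$.

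\subsubsection*{2) Bounds on $S_t$}
Each threshold is at least the user level, and $\E e^{-h(U-a_j)}\le1-\delta$ for every user location. Thus $\E S_t\le m(1-\delta)^t$.

For a bound that is useful at small $t$, recall that $x_s$ is one of the $2m+1$ variables $X_{1,s},\dots,X_{m,s},U_{0,s},\dots,U_{m,s}$. Fix one of the $(2m+1)^t$ ways to select such variables $y_1,\dots,y_t$. Let $R$ be the set of nodes none of whose levels is selected, so that $|R|\ge m-t$. Condition on the values of the $y_s$. For $j\in R$, the indicators
\[
\chi_j=\one\{j\in A,\ X_{j,s}>y_s\text{ for all }s\le t\}
\]
are independent, with means $q_j=p_j\prod_{s\le t}e^{-h(y_s-a_j)}$. The function $Q(\ell)=\sum_{j\in R}q_j\min\{1,\lambda_j/\ell\}$ is continuous and nonincreasing on $[0,\infty)$, and tends to zero.

Let $u>0$. Consider the event that $x_s=y_s$ for all $s\le t$ and $S_t>t+u$. On this event $Q(\Lambda(A_t))>u$, which is impossible if $Q(0)\le u$. Otherwise fix $\ell^*>0$ with $Q(\ell^*)=u$. The event then implies $\Lambda(A_t)<\ell^*$, and so
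\[
\Sigma:=\sum_{j\in R}\chi_j\min\{1,\lambda_j/\ell^*\}\le\Lambda(A_t)/\ell^*\le1 .
\]
Now $\Sigma$ is a sum of independent $[0,1]$-valued variables and has mean $u$. Consequently
\[
\Pr(\Sigma\le1)\le e\,\E e^{-\Sigma}\le e^{1-(1-1/e)u}\le e^{1-u/2}.
\]
A union bound over the selections gives $\Pr(S_t>t+u)\le(2m+1)^te^{1-u/2}$. By integration,
\[
\E S_t\le t+2t\ln(2m+1)+4 .
\]
Use this bound for $t<\lceil\delta^{-1}\ln m\rceil$ and the geometric bound for larger $t$. This gives $\sum_t\E S_t=O(\ln^3m)$, and \eqref{eq:tot} follows.

\subsubsection*{3) Consequences}
The derivative of $\E_pD$ with respect to $\mathrm{logit}(p_j)$ is $p_j(1-p_j)\E_p\nabla_jD$. Interpolating the logits linearly and using \eqref{eq:tot} proves (a).

Under the hypothesis of (b), Lemma~\ref{lem:inf}(b) and \eqref{eq:grad} give $|\nabla_jD|\le9Bn^{-\gamma}$ almost surely for every $j>J$. The Efron--Stein inequality then yields
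\[
\mathrm{Var}_pD\le\sum_{j>J}p_j(1-p_j)\E_p(\nabla_jD)^2\le9B\Gamma n^{-\gamma}.
\]

\section*{Appendix D: Proof of Lemma \ref{lem:time}}

Let $s=\tau'-\tau>0$ and $f(A,u)=|D(A,u+s)-D(A,u)|$, so that $f(\emptyset,u)=0$. Given $\xi$, the minimum in \eqref{eq:bell} has mean in $[0,B]$. Since $\xi$ is memoryless,
\[
f(A,u)\le B\Pr(\xi\le s)\le B\Lambda(A)s .
\]
Subtracting the two Bellman equations with the same $\xi$ also gives
\[
f(A,u)\le B\Pr(\xi>u)+\E\Big[\one\{\xi\le u\}\max_{x\ge U}f(A[x],u-\xi)\Big].
\]
Fix $\ell>0$. Starting from $u=\tau$, iterate the second inequality along the policy that takes the maximizer. Stop when the state is empty or has miss rate at most $\ell$; there $f\le B\ell s$.

By Lemma~\ref{lem:hor}, the expected number of waits begun before stopping is at most $H_0$. Each has conditional mean at most $1/\ell$. Their total therefore exceeds $\tau$ with probability at most $H_0/(\ell\tau)$. Thus $f(A,\tau)\le B\ell s+BH_0/(\ell\tau)$. Minimizing over $\ell$ gives $2B\sqrt{H_0s/\tau}$.

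\section*{Appendix E: Proof of Lemma \ref{lem:grid}}

Let $w\le1$ be the spacing, and let $g(x)=D(A[x],\tau)$ on $[u_-,x_+]$. As $x$ increases, $A[x]$ is a Markov process in which node $j$ leaves at rate $h'(x-a_j)\le M$. By Lemma~\ref{lem:inf}(a), this departure raises $g$ by at most $B\alpha_j(A[x])$, and these bounds sum to at most $BH_0$.

Put $v=MBH_0$. After any stopping time, the sum of the upward jumps of $g$ over a length $s$ then has conditional mean at most $vs$. Since $0\le g\le B$ and the range has length at most $M$, the sum of all downward jumps has mean at most $vM+B$.

Call a grid cell $[y,y+w]$ \emph{bad} if it contains a point $x$ with
\[
g(x)<\min\{g(y),g(y+w)\}-\zeta .
\]
In a bad cell, $g$ falls below $g(y)-\zeta$, and after the first such time it makes upward jumps totaling more than $\zeta$. The expected number of cells with such a fall is at most $(vM+B)/\zeta$. Given the fall, the subsequent rise has probability at most $vw/\zeta$. Hence a bad cell exists with probability at most $(vM+B)vw/\zeta^2$.

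If $u\notin\G$, the upward jumps in the cell containing $u$ total more than $\zeta$ with probability at most $vw/\zeta$. Choose $w\ge Z^{-O(1)}$ so that both probabilities are at most $\zeta/B$ and $(e^w-1)(M+B)\le\zeta$.

Suppose that neither event occurs and that $\max_jX_j\le x_+$. The smallest unrestricted minimizer $x^*$ then lies in $[u,x_+]$, and $c(x^*)\le c(u)+B\le M+B$. One endpoint $x\ge u$ of its cell has $g(x)\le g(x^*)+\zeta$. Indeed, if the left endpoint is below $u$, the right endpoint has this property; otherwise one of the two does, because the cell is not bad. By \eqref{eq:c}, this endpoint also has $c(x)\le c(x^*)+\zeta$. The loss is at most $2\zeta$.

The remaining event has probability at most $2\zeta/B+\kappa\le3\zeta/B$. On it, the first grid point $x\ge u$ loses at most $B+\zeta$. The expected loss is therefore $O(\zeta)$.

\section*{Appendix F: Proof of Lemma \ref{lem:red}}

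For a state $\sigma=(t,\tau,\theta,K)$, let $W(\sigma)=\E D(A,\tau)$, where $A$ is drawn as in Definition~\ref{def:red}. The state $\sigma_0$ is nonterminal, and $W(\sigma_0)=D(A_0,\tau_0)$. Let $W_0$ and $W_B$ agree with $W$ at nonterminal states, and equal $0$ and $B$, respectively, at terminal states. We first prove that at every nonterminal state
\begin{equation}\label{eq:sand}
\mathcal BW_0-O(\zeta)\le W\le\mathcal BW_B+O(\zeta).
\end{equation}

\subsubsection*{1) Discretization error}
Average \eqref{eq:bell} over the drawn set $A$. The empty set contributes zero. Make three changes in turn.
\begin{itemize}
\item Discard the event $U\notin[u_-,u_+]$. The integrand lies in $[0,c(U)+B]$, so by Cauchy--Schwarz the change is $O(B\sqrt\kappa)=O(\zeta)$.
\item Replace $\tau-\xi$ by $\tau'$. The density or mass function of $\xi$ is nonincreasing, and so is at most $1/s$ at $s$. Hence $\Pr(0<\tau-\xi<\kappa\tau)\le2\kappa$. By Lemma~\ref{lem:time}, the change is at most $2B\kappa+2B\sqrt{H_0\kappa}=O(\zeta)$.
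\item Restrict $x$ to $\G$. The node levels are independent of $(A,\xi,I,U)$, so Lemma~\ref{lem:grid} bounds the change by $O(\zeta)$.
\end{itemize}
The result is \eqref{eq:red} with $D(A[x],\tau')$ in place of $f(\sigma')$.

\subsubsection*{2) Resampling error}
Fix $(x,\tau')\in\G\times\T$, and form $\sigma'$ from this pair and the seed, disregarding feasibility and stopping. Let $e_{x,\tau'}=|D(A[x],\tau')-W(\sigma')|$ if $\sigma'$ is nonterminal, and $e_{x,\tau'}=0$ otherwise. Condition on $K'$, which determines $\sigma'$, and suppose that $\sigma'$ is nonterminal.

If $J(\theta')=m$, then $A[x]=K'$ and $e_{x,\tau'}=0$. Otherwise $|K'|\ge k/4$, and the nodes $j>J(\theta')$ belong to $A[x]$ independently, with probabilities $p_j(\theta)e^{-h(x-a_j)}$. By Lemma~\ref{lem:rand}(b), the conditional variance of $D(A[x],\tau')$ is at most $9B\Gamma(k/4)^{-\gamma}$.

The probabilities that define $W(\sigma')$ have $\widehat h_x(a_j)$ in place of $h(x-a_j)$. For $y\ge1/(2M)$, the derivative of $\mathrm{logit}(e^{-y})$ has modulus $1/(1-e^{-y})\le3M$. By Lemma~\ref{lem:rand}(a), the conditional mean of $D(A[x],\tau')$ is therefore within $3M\nu\Gamma=\zeta$ of $W(\sigma')$.

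Bound the largest centered deviation by the square root of the sum of their squares. By \eqref{eq:k},
\[
\E\max_{x,\tau'}e_{x,\tau'}\le\zeta+\big(9B\Gamma|\G||\T|(k/4)^{-\gamma}\big)^{1/2}\le2\zeta .
\]
Since the maximum covers all pairs, this bound applies however $x$ and $\tau'$ depend on the seed. At a terminal successor we simply use $0\le D\le B$. This proves \eqref{eq:sand}.

\subsubsection*{3) Terminal states are rare}
We show that under any policy of the reduced MDP, a terminal state is reached with probability at most $3\epsilon/B$.

For (T1), fix $1\le t\le H$ and thresholds $x_1,\dots,x_t\in\G$. Run the recursion for the head, ignoring feasibility, stopping and termination. The resulting profile $\theta_t$ is deterministic. A node is drawn once, when $J$ first passes its index, or it starts in the head; after that it must survive the remaining thresholds. Thus the nodes $j\le J(\theta_t)$ belong to the head independently, with probabilities within a factor $e^{\nu H}\le\sqrt e$ of $p_j(\theta_t)$. The mean head size is at most $\sqrt e(k+1)\le2k$, and it is at least $k/2$ if $J(\theta_t)<m$. By Chernoff's bounds, (T1) has probability at most $2e^{-k/16}$. A union bound over $t$ and all threshold sequences covers every policy, and gives at most $\epsilon/B$ by \eqref{eq:k}.

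For (T2), a nonterminal head has at most $4k$ members. Each survives the next $L$ transitions with probability at most $(1-\delta)^L$. The total probability is at most $4kH(1-\delta)^L\le\epsilon/B$.

For (T3), a transition multiplies $p_j(\theta)$ by at most $e^\nu e^{-h(U-a_j)}$, which has conditional mean at most $e^\nu(1-\delta)$. The probability that some node outside the head is drawn at a step $t\ge H/2$ is therefore at most
\[
\sum_{t=H/2}^{H-1}2m(1-\delta)^t\le\frac2\delta\,e^{Z-\delta Z^2}\le\epsilon/B
\]
for large $Z$. If no such node is drawn, every member of a head has joined by step $H/2$. A nonterminal state at step $H/2+L<H$ then has an empty head. Its drawn set is empty, so the process stops before step $H$.

\subsubsection*{4) Comparison of values}
The left inequality of \eqref{eq:sand} and backward induction give $\widehat D(\sigma_0)\le W(\sigma_0)+O(H\zeta)$. For the other direction, let $\sigma'$ be chosen by the optimal policy of the reduced MDP. The right inequality gives
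\[
(W_B-\widehat D)(\sigma)\le O(\zeta)+\E\big[\one\{\text{no stop}\}(W_B-\widehat D)(\sigma')\big]
\]
at nonterminal states. Iterating and using part 3), we obtain $W(\sigma_0)-\widehat D(\sigma_0)\le O(H\zeta)+3\epsilon$. Since $H\zeta=\epsilon$, the lemma follows.

\section*{Appendix G: Proof of Theorem \ref{thm:main}}

\subsubsection*{1) Sampling error}
By \eqref{eq:M}, the first feasible grid point costs at most $M$. Thus $0\le\widehat D\le(H-t)M$ at step $t$, and the integrand of $\mathcal B\widehat D$ lies in $[0,HM]$.

Algorithm~\ref{alg:val} generates at most $(n|\G|)^t$ states at step $t$. They depend only on the seeds of earlier steps. By Hoeffding's inequality and \eqref{eq:n}, with probability at least $3/4$, the sample average of this integrand is within $\zeta$ of its mean at every generated nonterminal state.

On this event, backward induction shows that the output is within $H\zeta=\epsilon$ of $\widehat D(\sigma_0)$. By Lemma~\ref{lem:red}, it is within $O(\epsilon)$ of $D(A_0,\tau_0)$. Rescaling $\epsilon$ and taking the median gives the accuracy claimed in (a).

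\subsubsection*{2) Number of states}
Consider a generated nonterminal state at step $t\ge L$, reached through profiles $\theta_0,\dots,\theta_t$. By (T2), its head contains no node of index at most $J(\theta_{t-L})$.

Consider any other node $j\le J(\theta_t)$. It satisfies $J(\theta_{s-1})<j\le J(\theta_s)$ for exactly one $s\in\{t-L+1,\dots,t\}$. It belongs to the head if and only if it was drawn in the transition into step $s$ and survived that threshold and all later ones. Its age is then $t-s$.

The head, its ages and $\theta_t$ are therefore determined by $\theta_{t-L}$ and the last $L$ seeds and thresholds. At a step $t<L$ there are at most $(n|\G|)^L$ states in any case. The total number of distinct nonterminal states is at most
\[
H\,|\T|\,|\Theta|\,(n|\G|)^L=Z^{O(\ln Z)} .
\]
Each has at most $n|\G|$ successors, and each successor is generated in $O(m\ln Z)$ operations. Nonterminal states have descriptions of length $Z^{O(1)}$ and can be merged by sorting. The initial sorting of the $\lambda_j$ takes $O(mZ)$ operations. This proves (a).

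\subsubsection*{3) The policy}
Algorithm~\ref{alg:pol} makes at most $|\G|$ calls per miss, and $(\ln m)/\zeta\le Z^{O(1)}$. Its complexity follows from (a).

Define the regret of a decision $x$ as
\[
c(x)+D(A[x],\tau)-\min_{y\ge U}\{c(y)+D(A[y],\tau)\}.
\]
The regret is zero if $A=\emptyset$. If $U\notin[u_-,u_+]$, which has probability at most $2\kappa$, it is at most $B$. In the remaining case, the chosen threshold is within $2\zeta$ of the best grid point when all estimates are accurate, and within $2B$ always. An inaccurate estimate occurs with probability at most $\zeta/B$. Together with Lemma~\ref{lem:grid}, this bounds the conditional mean regret of each miss by $O(\zeta)$.

Let $N^*$ be the number of misses in nonempty states under this policy. Telescoping \eqref{eq:bell} shows that $\overline g-V(A,\tau)$ is the expected sum of the regrets, which is $O(\zeta)\E N^*$. Lemma~\ref{lem:hor} gives $\E N^*\le H_0$. Each miss has conditional mean cost at least $\underline c$, so also $\E N^*\le\overline g/\underline c$. Since $\zeta\le\epsilon/(2Z^2)$ and $H_0=O(Z)$, for large $Z$ we obtain
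\[
\overline g-V(A,\tau)\le\min\{\epsilon,\ \epsilon\overline g/2\}.
\]
The second bound implies $\overline g\le(1+\epsilon)V(A,\tau)$, which completes (b).

\section*{Appendix H: Proof of Theorem \ref{thm:overlap}}

Let $\Lambda(A)$ be the probability that all nodes covering a random location belong to $A$, and let $I=0$ mean that the user is uncovered. Then \eqref{eq:bell} and Lemma~\ref{lem:hor} hold unchanged.

For $j\in A$, let $\alpha_j(A)$ be the probability that the optimal run from $A$ has a miss in $\mathcal C_j$. Until such a miss, a system that starts from $A\setminus\{j\}$ and copies the thresholds has the same misses. Each miss lies in at most $d$ regions. The argument of Appendix B, part 1), therefore gives
\[
D(A\setminus\{j\})\le D(A)+B\alpha_j(A),\qquad\sum_{j\in A}\alpha_j(A)\le dH_0 .
\]
Appendix E uses Lemma~\ref{lem:inf} only through these two facts. It applies with $v=dMBH_0$, so Lemma~\ref{lem:grid} holds with $|\G|\le(dZ)^{O(1)}$.

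Consider the MDP on the exact states $(A,\tau)$, with thresholds in $\G$ and the stopping rule of Definition~\ref{def:red}. Truncate it after $H'=\lceil\delta^{-1}\ln(mB/\epsilon)\rceil\le H$ steps. By the first and third estimates of Appendix F, part 1), each step contributes error $O(\zeta)$. By Lemma~\ref{lem:hor}, truncation contributes at most $Bm(1-\delta)^{H'}\le\epsilon$.

Apply Algorithm~\ref{alg:val} to this MDP, with $n\le(dZ)^{O(1)}$ satisfying \eqref{eq:n}. Appendix G, part 1), bounds the sampling error. Even without merging, the number of operations per run is
\[
O\big(mH'(n|\G|)^{H'}\big)=(m/\epsilon)^{O(\ln(dZ))}.
\]
Finally, Appendix G, part 3), applies to the policy built from this estimator. Its complexity has the same form because $m/\zeta\le(m/\epsilon)^{O(1)}$.

\begin{thebibliography}{99}
\bibitem{LHW18} B. Lv, L. Huang, and R. Wang, ``Joint content delivery and caching placement via dynamic programming,'' arXiv:1801.00924, 2018.
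\bibitem{LHW19} B. Lv, L. Huang, and R. Wang, ``Joint downlink scheduling for file placement and delivery in cache-assisted wireless networks with finite file lifetime,'' \emph{IEEE Trans. Commun.}, 2019, arXiv:1902.09529.
\bibitem{LWC20} B. Lv, R. Wang, Y. Cui, Y. Gong, and H. Tan, ``Joint optimization of file placement and delivery in cache-assisted wireless networks with limited lifetime and cache space,'' \emph{IEEE Trans. Commun.}, 2020, arXiv:2001.02557.
\bibitem{KMN02} M. Kearns, Y. Mansour, and A. Y. Ng, ``A sparse sampling algorithm for near-optimal planning in large Markov decision processes,'' \emph{Machine Learning}, vol. 49, 2002.
\bibitem{BJKK23} C. Beck, A. Jentzen, K. Kleinberg, and T. Kruse, ``Nonlinear Monte Carlo methods with polynomial runtime for Bellman equations of discrete time high-dimensional stochastic optimal control problems,'' arXiv:2303.03390, 2023.
\bibitem{FLX18} H. Fu, J. Li, and P. Xu, ``A PTAS for a class of stochastic dynamic programs,'' in \emph{Proc. ICALP}, 2018, arXiv:1805.07742.
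\bibitem{CF09} C. W. Chan and V. F. Farias, ``Stochastic depletion problems: Effective myopic policies for a class of dynamic optimization problems,'' \emph{Math. Oper. Res.}, vol. 34, 2009, arXiv:0801.3695.
\bibitem{NJ00} A. Y. Ng and M. Jordan, ``PEGASUS: A policy search method for large MDPs and POMDPs,'' in \emph{Proc. UAI}, 2000.
\bibitem{MS99} D. A. McAllester and S. Singh, ``Approximate planning for factored POMDPs using belief state simplification,'' in \emph{Proc. UAI}, 1999, arXiv:1301.6719.
\bibitem{F98} E. Friedgut, ``Boolean functions with low average sensitivity depend on few coordinates,'' \emph{Combinatorica}, vol. 18, 1998.
\bibitem{LW86} N. Littlestone and M. K. Warmuth, ``Relating data compression and learnability,'' Univ. of California, Santa Cruz, Tech. Rep., 1986.
\bibitem{BLM13} S. Boucheron, G. Lugosi, and P. Massart, \emph{Concentration Inequalities: A Nonasymptotic Theory of Independence}. Oxford Univ. Press, 2013.
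\end{thebibliography}

\end{document}
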